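\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\Bin}{\mathrm{Bin}}
\title{On the Minimax Planning Horizon Under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far ahead should an agent plan when its model of a partially observable environment comes from $n$ episodes? We give the minimax answer for episodic problems with $A$ actions, action variation at most $\delta$ and value-function variation at most $\kappa$, where policies read observations but not rewards. Fix these three parameters, and let the problem have size $n^{o(1)}$ and at least $(\log n)^4$ hidden states. The optimal horizon is then asymptotic to $(\log n)/\Lambda$, where $\Lambda$ has order $\delta\log(2A/\delta)$ and equals $\log A$ exactly when $\delta\ge1$. On episodes much longer than this horizon, the minimax planning loss per step is $(1+o(1))\kappa\Lambda/\log n$, and shallow planning attains it, including the constant. Planning deeper by any fixed factor, in equally accurate models, can lose a constant per step.
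\end{abstract}

\section{Introduction}

An agent in Reinforcement Learning (RL) is often trained with a shorter horizon than the one on which it is evaluated. The usual explanation is a bias-variance trade-off: a short horizon ignores delayed rewards, but it is less exposed to errors in the learned model \citep{jiang2015}. The bias can be bounded with two structural parameters of a Markov Decision Process (MDP), the action variation and the value-function variation \citep{jiang2016}. \citet{lefebvre2025} used these parameters to bound the variance as well. They also extended them to Partially Observable MDPs (POMDPs), and argued that partial observability favours short horizons.

These analyses give upper bounds only. Under partial observability, they treat the bias and leave the variance open. They therefore do not say which horizon suits a given amount of data, or whether a better learner could avoid the trade-off altogether. The second question matters because, under full observability, learners that plan over the whole episode are already nearly minimax optimal \citep{azar2017}.

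\paragraph{Contributions}
We answer both questions in the worst case over episodic POMDPs with $A$ actions, action variation at most $\delta$ and value-function variation at most $\kappa$. Policies are functions of past observations. The number $n$ of episodes tends to infinity, while the problem has size $n^{o(1)}$ and at least $(\log n)^4$ hidden states. We identify a critical horizon
\[
L_n=\frac{\log n}{\Lambda(\delta,A)},\qquad \Lambda(\delta,A)=\Theta\Big(\delta\log\frac{2A}{\delta}\Big).
\]
Every learner, however it explores, asymptotically loses $\kappa$ for every $L_n$ steps of the episode. Planning just under $L_n$ steps at a time loses no more (Thm.~\ref{thm:main}). We also describe both sides of the trade-off on long episodes. For a growing horizon $L$ below $L_n$, the worst-case loss per step is asymptotic to $\kappa/L$. It jumps to a constant once $L$ exceeds $L_n$ by a fixed factor (Thm.~\ref{thm:curve}).

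The proofs reduce the upper and lower bounds to the same extremal problem on the Boolean cube (Thm.~\ref{thm:finite}). The main technical step is to show that this problem has a sharp cutoff (Thm.~\ref{thm:cutoff}), which is why the leading constants match.

\section{Partially Observable Setting}

A POMDP $M$ has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\Omega$, with $A=|\mathcal A|\ge2$. It is specified by an initial distribution, transition probabilities $P(\cdot|s,a)$, observation probabilities $\mathbb O(\cdot|s)$ and rewards $R(s,a)\in[0,1]$. These make up $d=|\mathcal S|(|\mathcal S|A+|\Omega|+A+1)$ parameters. An episode lasts $H$ steps. At step $t$, the agent sees $o_t\sim\mathbb O(\cdot|s_t)$, plays $a_t$, earns $R(s_t,a_t)$, and the state moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$.

A policy $\pi$ chooses $a_t$ as a function of $o_1,\dots,o_t$, which also determine its own past actions. Let $V^\pi_M$ be its expected total reward and $V^*_M=\max_\pi V_M^\pi$. For a feasible history $h=(o_1,a_1,\dots,o_t)$, let $V^*_{M,t}(h)$ be the optimal expected reward of steps $t,\dots,H$. We use the episodic versions of the two structural parameters.

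\begin{definition}[Value-function variation; \citealp{jiang2016,lefebvre2025}]
With $h,h'$ ranging over the feasible histories at step $t$,
\[
\kappa_M=\max_t\max_{h,h'}\big|V^*_{M,t}(h)-V^*_{M,t}(h')\big|.
\]
\end{definition}

\begin{definition}[Action variation; \citealp{jiang2016}]
On the underlying states,
\[
\delta_M=\max_{s}\max_{a,a'}\|P(\cdot|s,a)-P(\cdot|s,a')\|_1 .
\]
\end{definition}

For $\delta\in(0,2]$ and $\kappa>0$, let $\mathcal M(\delta,\kappa)$ be the set of POMDPs on $(\mathcal S,\mathcal A,\Omega)$ with $\delta_M\le\delta$ and $\kappa_M\le\kappa$.

\paragraph{Planning Loss}
The planning loss of $\pi$ is $\loss_M(\pi)=V_M^*-V_M^\pi$. A learner plays $n$ episodes and then returns a policy $\hat\pi$. While learning, it may randomize and use everything it has seen, including rewards. The minimax planning loss is
\[
\loss_n^*=\inf_{\text{learners}}\ \sup_{M\in\mathcal M(\delta,\kappa)}\E\,\loss_M(\hat\pi).
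\]

\paragraph{Shallow Planning}
The planner with horizon $L\le H$ cuts the episode into $J=\lceil H/L\rceil$ blocks of $L$ steps, the last one possibly shorter. The horizon $L$ plays the role that $1/(1-\gamma)$ has under discounting. Once the policy is fixed on the first $j-1$ blocks, the planner treats block $j$ as follows.
\begin{enumerate}
\item It collects episodes that follow the fixed policy and then act uniformly at random during block $j$. The \emph{record} of an episode is the sequence $(o_t,a_t,y_t)$ up to the end of the block, where $y_t$ is a Bernoulli variable whose mean is the reward received.
\item It fits a model $\widehat M_j$ with action variation at most $\delta$.
\item It extends the policy over block $j$ so as to maximize the expected reward of that block in $\widehat M_j$.
\end{enumerate}
The \emph{model error} $\epsilon_j$ is the Hellinger distance $\|\sqrt Q-\sqrt{\smash[b]{\widehat Q}}\|_2$ between the laws $Q$ and $\widehat Q$ of one record in $M$ and in $\widehat M_j$. The \emph{maximum-likelihood planner} uses $\lfloor n/J\rfloor$ episodes per block and maximizes the likelihood over a finite grid of models (see Appendix C).

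\subsection{Controlling the Bias}

The \emph{shortfall} $e_j$ of a policy $\pi$ is the largest expected reward of block $j$ among policies that agree with $\pi$ before that block, minus the expected reward of $\pi$ in that block. Both are evaluated in the true model.

\begin{lemma}[Bias]\label{lem:bias}
Every policy satisfies $\loss_M(\pi)\le (J-1)\kappa_M+\sum_{j=1}^J e_j$.
\end{lemma}

The first term is the price of ignoring what follows each block. The shortfalls form the variance, and they vanish when the planner is given the true model.

\subsection{Controlling the Variance}

It is tempting to apply bounds for MDPs to the belief MDP. However, the belief MDP does not inherit the action variation. Take one observation, two actions and two states, and let the actions lead to the first state with probabilities $1/2\pm\delta/4$. Then $\delta_M=\delta$, but the action determines the next belief, so the belief MDP has action variation $2$. The comparison in Thm.~2 of \citet{lefebvre2025} needs a compressed history whose update does not involve the action, as in state abstraction.

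A different property does survive partial observability. The environment behaves as if it looked at each decision with probability $\delta/2$ and ignored it otherwise. We encode decisions as bits that record whether a given policy was followed.

\begin{definition}[Sampling norm]
Let $U\subseteq\{1,\dots,T\}$ contain each index independently with probability $p\in(0,1]$. For $f:\{0,1\}^T\to\mathbb R$, the norm $\|f\|_{(p)}$ is the least value of $\max_U\|g_U\|_\infty$ over all representations
\[
f(x)=\E\,g_U(x_U)\qquad\text{for all }x.
\]
\end{definition}

From now on $p=\delta/2$. A uniformly random action agrees with a given policy with probability $1/A$. We therefore let $X$ have independent Bernoulli$(1/A)$ coordinates and write $\|f\|_2^2=\E f(X)^2$. Following the policy throughout corresponds to $\one=(1,\dots,1)$.

\begin{definition}[Extrapolation modulus]
For $\eta\ge0$,
\[
\omega_T(\eta)=\max\big\{f(\one):\ f:\{0,1\}^T\to\mathbb R,\ \|f\|_{(p)}\le1,\ \|f\|_2\le\eta\big\}.
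\]
\end{definition}

The modulus measures how large an error can be under a policy when it is small under random play. It depends on the environment only through $\delta$ and $A$.

\begin{lemma}[Variance]\label{lem:variance}
If $\delta_M\le\delta$, the planner with horizon $L$ has shortfalls
$e_j\le 2\ell_j\,\omega_L(\sqrt A\,\epsilon_j)$, where $\ell_j$ is the length of block $j$.
\end{lemma}

Both lemmas are proved in Appendix B.

\subsection{Two-Sided Bounds on the Planning Loss}

The modulus that bounds the variance of shallow planning also limits every other learner (see Appendix C).

\begin{theorem}[Planning loss]\label{thm:finite}
Let $n\ge H$ and $\eta_n=\sqrt{20AdH\log(dHn)/n}$.
\begin{enumerate}
\item[(a)] For every $M\in\mathcal M(\delta,\kappa)$, the maximum-likelihood planner with horizon $L$ satisfies
\[
\E\,\loss_M(\hat\pi)\le\underbrace{\big(\lceil H/L\rceil-1\big)\kappa}_{\text{bias}}+\underbrace{4H\,\omega_L(\eta_n)}_{\text{variance}}.
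\]
\item[(b)] Let $K=\lceil2\kappa\rceil$. For every $\eta>0$ and every integer $T\ge1$ with $T^3+2K\le|\mathcal S|$,
\[
\loss_n^*\ge\kappa\Big\lfloor\frac H{T+K}\Big\rfloor\Big(1-\frac1H\Big)\big(1-H\sqrt n\,\eta\big)\,\omega_T(\eta).
\]
\end{enumerate}
\end{theorem}

\section{The Optimal Planning Horizon}

Part (a) of Thm.~\ref{thm:finite} is useful when the modulus is very small, and part (b) is sharp only when it is close to $1$. We now show that the transition between the two cases is abrupt.

\subsection{A Cutoff for the Modulus}

\begin{theorem}[Cutoff]\label{thm:cutoff}
For every $\delta\in(0,2]$ and $A\ge2$ there is a number $\Lambda=\Lambda(\delta,A)$ with the following property. For each positive $c\ne\Lambda$ there is $\beta>0$ such that, for all large $T$,
\[
\omega_T(e^{-cT/2})\le e^{-\beta T}\quad\text{if }c>\Lambda,
\qquad
\omega_T(e^{-cT/2})\ge1-e^{-\beta T}\quad\text{if }c<\Lambda .
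\]
Moreover, $\Lambda=\log A$ if $\delta\ge1$, $\Lambda<\log A$ if $\delta<1$, and
\begin{equation}\label{eq:lambda}
\frac\delta8\log\frac{2A}\delta\le\Lambda\le4\delta\log\frac{2A}\delta .
\end{equation}
\end{theorem}

Subadditivity yields a threshold below which the modulus is $e^{-o(T)}$. Such a value may still tend to zero, which would make Thm.~\ref{thm:finite}(b) useless. The core of the proof is an amplification argument that raises $e^{-o(T)}$ to nearly $1$ without increasing the action variation (see Appendix D).

\subsection{The Minimax Planning Loss}

Fix $\delta\in(0,2]$, $\kappa>0$ and $A\ge2$, and let $n\to\infty$. The other sizes may depend on $n$, subject to
\begin{equation}\label{eq:regime}
H\,|\mathcal S|\,|\Omega|=n^{o(1)},\qquad|\mathcal S|\ge(\log n)^4 .
\end{equation}
Data are abundant in this regime, since $n$ exceeds every polynomial in the size of the problem. If the state were observed, a total loss of $n^{-1/2+o(1)}$ would be achievable without shortening the horizon \citep{azar2017,jin2018}. Our main result gives the loss when the state is hidden (see Appendix E).

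\begin{theorem}[Minimax planning loss]\label{thm:main}
Assume Eq.~\ref{eq:regime} and let $L_n=(\log n)/\Lambda(\delta,A)$.
\begin{enumerate}
\item[(a)] If $H/L_n\to\lambda\in(0,\infty)$ and $\lambda$ is not an integer, then $\loss_n^*\to\kappa\lfloor\lambda\rfloor$.
\item[(b)] If $H/L_n\to\infty$, then
\[
\frac{\loss^*_n}H=(1+o(1))\,\frac{\kappa\,\Lambda(\delta,A)}{\log n}.
\]
\end{enumerate}
For small enough $\xi>0$, the maximum-likelihood planner with horizon $\min\{H,\lfloor(1-\xi)L_n\rfloor\}$ attains the limit in (a). It attains (b) when $\xi$ tends to $0$ slowly enough.
\end{theorem}

By part (a), the critical horizon belongs to the problem and not to a particular algorithm. Episodes shorter than $L_n$ can be learned with vanishing loss, and the best possible loss rises by $\kappa$ at each multiple of $L_n$.

The two structural parameters have separate roles. The value-function variation scales the loss but does not move the horizon. The action variation sets the horizon. Lowering it from $2$ to $1$ changes nothing, and $L_n=\log_An$ throughout that range. Below $1$ the same data support strictly longer plans, and $L_n$ has order $\log n/(\delta\log(2A/\delta))$.

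For $\delta\ge1$, the hard instances need only a clock and one hidden bit. State abstractions that merge pairs of states are then enough to force the whole loss.

\subsection{Planning Above and Below the Critical Horizon}

Thm.~\ref{thm:main} shows that longer horizons cannot help in the worst case. We next show that they can do harm, even when the model fits well. Let $\mathcal W_n(L)$ be the worst-case loss of the planner with horizon $L$ when its models are accurate. The supremum is taken over true models in $\mathcal M(\delta,\kappa)$, over fitted models in $\mathcal M(\delta,\kappa)$ with errors $\epsilon_j\le n^{-1/2}$, and over ways of breaking ties.

\begin{theorem}[Bias-variance trade-off]\label{thm:curve}
Assume Eq.~\ref{eq:regime} and $H/L_n\to\infty$, and fix $\xi\in(0,1)$.
\begin{enumerate}
\item[(a)] If $L\to\infty$ and $L\le(1-\xi)L_n$, then $\mathcal W_n(L)/H=(1+o(1))\,\kappa/L$.
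\item[(b)] If $(1+\xi)L_n\le L\le H$, then $\mathcal W_n(L)/H\ge\xi/256$ for all large $n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix F. The two kinds of mistake have very different costs. Halving the critical horizon doubles a vanishing loss per step, whereas exceeding it by one percent can make that loss constant.

\section{Related Work}

\paragraph{Effective Planning Horizon}
\citet{petrik2008} and \citet{jiang2015} showed that a lower discount factor can compensate for approximation and estimation errors. \citet{jiang2016} introduced the structural parameters, and Lem.~\ref{lem:bias} is an episodic counterpart of their bound in terms of $\kappa$. The question studied here comes from \citet{lefebvre2025}. \citet{laidlaw2023} define an effective horizon from the depth of search needed on top of random exploration. Theirs is a property of one MDP, while $L_n$ depends on the amount of data. We know of no earlier result that determines the leading constant of the minimax planning loss, or of the optimal horizon, in POMDPs.

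\paragraph{Planning Loss and Weak Actions}
The upper bound in Eq.~\ref{eq:lambda} uses a Taylor expansion around the exploration policy. This idea is due to \citet{tang2020} and \citet{farias2022}, and the latter show that the remainder is of higher order in the effect of actions on transitions. Dynamics with an uncontrollable component are studied by \citet{maran2026}, among others. Describing a minimax risk by a modulus of continuity goes back to \citet{donoho1991}. Our modulus resembles the extremal problems of lossy population recovery, where generating functions on a disc also appear \citep{moitra2013,polyanskiy2017}.

\paragraph{Partial Observability}
Random exploration learns in a POMDP at a cost exponential in the episode length \citep{kearns1999}, and combination locks show that this cost is unavoidable \citep{krishnamurthy2016}. Our hard instances generalize these locks. Revealing observations permit much faster learning \citep{liu2022,golowich2022}, and we make no such assumption. The closest result in spirit is that of \citet{hu2023}, who prove that truncating importance weights at a logarithmic length is rate-optimal for off-policy evaluation in mixing POMDPs. We do not assume mixing, the learner chooses its own data, and the goal is to find a good policy. Building a policy forward in time follows \citet{ross2010}.

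\section{Conclusion}

In the regime of Eq.~\ref{eq:regime}, the bias-variance trade-off of shallow planning cannot be avoided under partial observability. The action variation fixes a critical horizon that is logarithmic in the number of episodes, and the value-function variation is the price of each such stretch (Thm.~\ref{thm:main}). Planning just below this horizon is asymptotically minimax, while planning above it can fail in models that fit the data well (Thm.~\ref{thm:curve}).

\paragraph{Limitations and Future Work}
The results concern the worst case, and a particular POMDP may support much longer plans. They are statistical: we do not claim that the planner is computationally efficient, and we report no experiments. The planner knows $\delta$ and commits to one block at a time. We do not analyze geometric discounting, and Thm.~\ref{thm:curve} does not cover planners that look far ahead but refit often. Any signal that a policy reads must come from the state, where its dependence on the action counts towards $\delta$. Finally, for $\delta<1$ the constant $\Lambda$ is characterized by Thm.~\ref{thm:cutoff} but evaluated only up to a universal factor. A closed form remains open.

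\begin{thebibliography}{99}\small
\bibitem[Azar et al.(2017)]{azar2017} Azar, M. G.; Osband, I.; and Munos, R. 2017. Minimax regret bounds for reinforcement learning. In \emph{ICML}.
\bibitem[Donoho and Liu(1991)]{donoho1991} Donoho, D. L.; and Liu, R. C. 1991. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19(2).
\bibitem[Farias et al.(2022)]{farias2022} Farias, V. F.; Li, A. A.; Peng, T.; and Zheng, A. 2022. Markovian interference in experiments. In \emph{NeurIPS}.
\bibitem[Golowich et al.(2022)]{golowich2022} Golowich, N.; Moitra, A.; and Rohatgi, D. 2022. Learning in observable POMDPs, without computationally intractable oracles. In \emph{NeurIPS}.
\bibitem[Hu and Wager(2023)]{hu2023} Hu, Y.; and Wager, S. 2023. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics}, 51(4).
\bibitem[Jiang et al.(2015)]{jiang2015} Jiang, N.; Kulesza, A.; Singh, S.; and Lewis, R. 2015. The dependence of effective planning horizon on model accuracy. In \emph{AAMAS}.
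\bibitem[Jiang et al.(2016)]{jiang2016} Jiang, N.; Singh, S.; and Tewari, A. 2016. On structural properties of MDPs that bound loss due to shallow planning. In \emph{IJCAI}.
\bibitem[Jin et al.(2018)]{jin2018} Jin, C.; Allen-Zhu, Z.; Bubeck, S.; and Jordan, M. I. 2018. Is Q-learning provably efficient? In \emph{NeurIPS}.
\bibitem[Kearns et al.(1999)]{kearns1999} Kearns, M.; Mansour, Y.; and Ng, A. Y. 1999. Approximate planning in large POMDPs via reusable trajectories. In \emph{NIPS}.
\bibitem[Krishnamurthy et al.(2016)]{krishnamurthy2016} Krishnamurthy, A.; Agarwal, A.; and Langford, J. 2016. PAC reinforcement learning with rich observations. In \emph{NIPS}.
\bibitem[Laidlaw et al.(2023)]{laidlaw2023} Laidlaw, C.; Russell, S.; and Dragan, A. 2023. Bridging RL theory and practice with the effective horizon. In \emph{NeurIPS}.
\bibitem[Lefebvre and Durand(2025)]{lefebvre2025} Lefebvre, R.; and Durand, A. 2025. On shallow planning under partial observability. In \emph{AAAI}. arXiv:2407.15820.
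\bibitem[Liu et al.(2022)]{liu2022} Liu, Q.; Chung, A.; Szepesv\'ari, C.; and Jin, C. 2022. When is partially observable reinforcement learning not scary? In \emph{COLT}.
\bibitem[Maran et al.(2026)]{maran2026} Maran, D.; Salaorni, D.; and Restelli, M. 2026. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862.
\bibitem[Moitra and Saks(2013)]{moitra2013} Moitra, A.; and Saks, M. 2013. A polynomial time algorithm for lossy population recovery. In \emph{FOCS}.
\bibitem[Petrik and Scherrer(2008)]{petrik2008} Petrik, M.; and Scherrer, B. 2008. Biasing approximate dynamic programming with a lower discount factor. In \emph{NIPS}.
\bibitem[Polyanskiy et al.(2017)]{polyanskiy2017} Polyanskiy, Y.; Suresh, A. T.; and Wu, Y. 2017. Sample complexity of population recovery. In \emph{COLT}.
\bibitem[Ross and Bagnell(2010)]{ross2010} Ross, S.; and Bagnell, J. A. 2010. Efficient reductions for imitation learning. In \emph{AISTATS}.
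\bibitem[Tang et al.(2020)]{tang2020} Tang, Y.; Valko, M.; and Munos, R. 2020. Taylor expansion policy optimization. In \emph{ICML}.
\end{thebibliography}

\appendix

\section{Appendix A: Notation}

\begin{center}\small
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol}&\textbf{Description}\\\hline
$n,\ H,\ L$&Number of episodes, episode length, planning horizon\\
$A,\ d$&Number of actions, number of model parameters\\
$p,\ \rho$&$\delta/2$ and $2A/\delta$\\
$X$&Vector of independent Bernoulli$(1/A)$ bits\\
$z(x)$&Number of zeros of $x\in\{0,1\}^T$\\
$k_1,\ k_0$&Numbers of ones and zeros of $x$ inside the sampled set $U$\\
$\Delta_I$&Product over $i\in I$ of the operators $f\mapsto f|_{x_i=1}-f|_{x_i=0}$\\
$\mathbb D$&Open disc in $\mathbb C$ with centre $1-p$ and radius $p$\\\hline
\end{tabular}
\end{center}

A function is \emph{symmetric} if it depends only on $z(x)$. We use the following properties throughout.

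\begin{fact}\label{fact}\leavevmode
\begin{enumerate}
\item[(i)] $|\Delta_If|\le\delta^{|I|}\|f\|_{(p)}$ for every $I$. In particular $|f|\le\|f\|_{(p)}$.
\item[(ii)] The sampling norm is nonincreasing in $p$. It does not increase when coordinates are fixed or permuted, or when unused coordinates are added. It is submultiplicative on products of functions of disjoint sets of coordinates.
\item[(iii)] A symmetric $f$ can be written $f(x)=\E\,g(k_1,k_0)$ with $|g|\le\|f\|_{(p)}$. The maximum defining $\omega_T$ is attained by a symmetric function.
\item[(iv)] If $\alpha,\alpha'\in\overline{\mathbb D}$ and $b\in\mathbb C$, then $\mathrm{Re}\big(b\,\alpha^{T-z(x)}(\alpha')^{z(x)}\big)$ has sampling norm at most $|b|$.
\item[(v)] $\omega_T(\eta)$ is nondecreasing in $T$ and $\eta$, and $\min\{1,\eta\}\le\omega_T(\eta)\le1$. Also $\omega_T(b\eta)\le b\,\omega_T(\eta)$ for $b\ge1$, and $\omega_{T+T'}(\eta\eta')\ge\omega_T(\eta)\,\omega_{T'}(\eta')$.
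\end{enumerate}
\end{fact}

\begin{proof}
(i) The difference $\Delta_Ig_U$ vanishes unless $I\subseteq U$, an event of probability $p^{|I|}$, and it is at most $2^{|I|}\|g_U\|_\infty$ in absolute value.
(ii) A sample at a larger rate can be thinned to a smaller rate. For a fixed coordinate, average $g_U$ over its membership in $U$. For a product, multiply the representations. The other cases are immediate.
(iii) Average the representation, or the maximizer, over all permutations. This preserves $f(\one)$ and increases neither norm.
(iv) Write $\alpha=1-p+pv$ and $\alpha'=1-p+pu$ with $|u|,|v|\le1$, and take $g=\mathrm{Re}(b\,v^{k_1}u^{k_0})$.
(v) Use unused coordinates, constant functions, part (i), scaling and products.
\end{proof}

\section{Appendix B: Proofs of Lemmas~\ref{lem:bias} and~\ref{lem:variance}}

\paragraph{Bias}
Let $t_j$ be the first step of block $j$ and let $v_j=\E_\pi V^*_{M,t_j}(h_{t_j})$. Let $b_j$ be the largest expected reward of block $j$ among policies that agree with $\pi$ before $t_j$. One such policy earns $v_j$ from step $t_j$ onward. It earns at most $b_j$ in block $j$. If $j<J$, it then earns at most $\max_hV^*_{M,t_{j+1}}(h)\le v_{j+1}+\kappa_M$. Hence
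\[
v_j\le b_j+v_{j+1}+\kappa_M\quad(j<J),\qquad v_J=b_J.
\]
Summing gives $V_M^*=v_1\le\sum_jb_j+(J-1)\kappa_M$, while $V^\pi_M=\sum_j(b_j-e_j)$.\hfill$\square$

\paragraph{Variance}
Let $\pi$ be any policy that agrees with the planner's policy before block $j$, and let $t=t_j+T$ be a step of that block. For $x\in\{0,1\}^T$, consider the following behaviour. At step $t_j+i-1$, it follows $\pi$ if $x_i=1$, and plays uniformly among the other $A-1$ actions if $x_i=0$. It follows $\pi$ before $t_j$ and at step $t$. Let $f_M(x)$ be its expected reward at step $t$. Then $f_M(\one)$ is the expected reward of $\pi$ at that step.

Under this behaviour, the pair formed by the state and the observation history is a Markov chain. Its kernel $K_i^{x_i}$ at step $t_j+i-1$ depends on $x$ only through $x_i$. By convexity, corresponding rows of $K_i^0$ and $K_i^1$ are within $\delta$ in $L_1$, so their minimum has mass at least $1-p$. There are therefore stochastic kernels $C_i,D_i^0,D_i^1$ with
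\[
K_i^{x_i}=(1-p)C_i+pD_i^{x_i}.
\]
Expanding the product of these kernels gives $f_M(x)=\E\,g_U(x_U)$ with $0\le g_U\le1$. The same holds in $\widehat M_j$. Thus $f=f_M-f_{\widehat M_j}$ satisfies $\|f\|_{(p)}\le1$.

Now consider an exploration episode. The indicators that the action agrees with $\pi$ at steps $t_j,\dots,t$ are functions of the record. In both models they are independent Bernoulli$(1/A)$ variables. Given that they equal $(x,1)$, the bit $y_t$ has mean $f_M(x)$ in one model and $f_{\widehat M_j}(x)$ in the other. The Hellinger distance does not increase under a function of the record, and it dominates total variation. Hence
\[
\epsilon_j^2\ge\sum_x\frac{\Prob(X=x)}A\,f(x)^2=\frac{\|f\|_2^2}A .
\]
It follows that $|f(\one)|\le\omega_L(\sqrt A\,\epsilon_j)$. So the two models agree on the block reward of every such $\pi$ up to $\ell_j\,\omega_L(\sqrt A\,\epsilon_j)$. A maximizer in one model loses at most twice this amount in the other.\hfill$\square$

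\section{Appendix C: Proof of Theorem~\ref{thm:finite}}

\paragraph{Upper Bound}
Divide the parameter space $[0,1]^d$ into cubes of side $1/(dHn^2)$. From each cube that contains a model with action variation at most $\delta$, select one such model. These form the grid $\mathcal N$, and $\log|\mathcal N|\le2d\log(dHn)$. Let $M'\in\mathcal N$ lie in the cube of $M$.

Fix a block, condition on the data of earlier blocks, and put $m=\lfloor n/J\rfloor\ge n/(2H)$. Coupling step by step shows that the laws of one record in $M$ and $M'$ are within $1/n^2$ in total variation. Their squared Hellinger distance is thus at most $2/n^2\le2/m$.

Suppose first that the $m$ records come from $M'$. By Markov's inequality for the square root of the likelihood ratio, a model at Hellinger distance $\epsilon$ from $M'$ has likelihood at least that of $M'$ with probability at most $(1-\epsilon^2/2)^m$. The distance $\epsilon'$ between the fit and $M'$ therefore satisfies
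\[
\Prob(\epsilon'^2>u)\le|\mathcal N|e^{-mu/2},\qquad\text{and so}\qquad\E\,\epsilon'^2\le\frac{2(1+\log|\mathcal N|)}m .
\]
Drawing the records from $M$ changes their joint law by at most $m/n^2\le1/m$ in total variation. Since $\epsilon'^2\le2$, this adds at most $2/m$ to the expectation. The triangle inequality now gives
\[
\E\,\epsilon_j^2\le\frac{4\log|\mathcal N|+12}m\le\frac{10\,d\log(dHn)}m\le\frac{\eta_n^2}A,
\]
where we used $d\ge6$. By Fact~\ref{fact}(v),
\[
\E\,\omega_L(\sqrt A\,\epsilon_j)\le\omega_L(\eta_n)\,\E\big[1+\sqrt A\,\epsilon_j/\eta_n\big]\le2\,\omega_L(\eta_n).
\]
Lemmas~\ref{lem:bias} and~\ref{lem:variance} give part (a).

\paragraph{A Family of Locks}
Assume $T+K\le H$, since otherwise part (b) is trivial. Let $f=\E\,g(k_1,k_0)$, with $|g|\le1$, be a symmetric maximizer for $\omega_T(\eta)$. Put $\chi=1-1/H$. For $\theta\in\mathcal A^T$ and $\nu\in\{\pm1\}$, we define a model $M_{\theta,\nu}$ that always emits the same observation. It repeats a cycle of $T+K$ steps.
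\begin{itemize}
\item During the $T$ \emph{lock steps}, the reward is zero and the state holds the position $i$ in the cycle and two counters $(k_1,k_0)$, initially zero. With probability $1-p$ the counters stay unchanged. With probability $p$, the counter $k_1$ is incremented if the action is $\theta_i$, and $k_0$ is incremented otherwise.
\item After the last update, the counters are replaced by a random sign $\sigma$ with mean $\nu\chi\,g(k_1,k_0)$.
\item During the $K$ \emph{payout steps}, the state holds the position and $\sigma$. The cycle then restarts.
\end{itemize}
This uses at most $T^3+2K$ states, and the remaining states are unreachable and absorbing. Every transition ignores the action with probability at least $1-p$, so the action variation is at most $\delta$. If the word $w\in\mathcal A^T$ is played during the lock steps, then
\[
\E\,\sigma=\nu\chi f(x),\qquad x_i=\mathbb I\{w_i=\theta_i\}.
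\]
Let $M_0$ be a model of the same form in which every sign is a fair coin.

Run any strategy for $m$ episodes, and reveal to it each sign as it is drawn. Let $\Prob_0$ and $\Prob_{\theta,\nu}$ be the laws of its actions, its output and the signs. Nothing about the counters is seen during the lock steps. In the chain rule for the Kullback--Leibler divergence, a sign therefore contributes
\[
-\tfrac12\log\big(1-\chi^2f(x)^2\big)\le\frac{f(x)^2}{2(1-\chi^2)}\le\frac H2f(x)^2 .
\]
There are at most $mH$ signs. The law $\Prob_0$ does not depend on $\theta$, and for a fixed word and uniform $\theta$, the vector $x$ has the law of $X$. Hence, for either value of $\nu$,
\begin{equation}\label{eq:kl}
\E_\theta\,\mathrm{KL}(\Prob_0\,\|\,\Prob_{\theta,\nu})\le mH^2\eta^2/2 .
\end{equation}
The construction and Eq.~\ref{eq:kl} are valid for any $K\ge1$ and any payout rewards that depend only on $\sigma$ and the action.

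\paragraph{Lower Bound}
Take $K=\lceil2\kappa\rceil$. At a payout step, one action guesses $y=+1$ and the others guess $y=-1$. The reward is $2\kappa/K\le1$ if $y=\sigma$, and $0$ otherwise. Its expectation is
\[
\frac\kappa K(1+\chi\Psi),\qquad\Psi=y\,\nu f(x).
\]
The optimal value of later cycles does not depend on the history. Each remaining payout step of the current cycle has optimal value between $\kappa/K$ and $2\kappa/K$. Thus $M_{\theta,\nu}\in\mathcal M(\delta,\kappa)$.

A policy is a sequence of actions. An optimal one achieves $\Psi=F$ at every payout step, where $F=\max_x|f(x)|\ge\omega_T(\eta)$. Now fix a learner and a payout step, evaluate $\Psi$ at the returned policy, and draw $(\theta,\nu)$ uniformly. Under $\Prob_0$ the mean of $\Psi$ is zero, by symmetry in $\nu$. By Eq.~\ref{eq:kl} and Pinsker's inequality, the average total variation between $\Prob_0$ and $\Prob_{\theta,\nu}$ is at most $H\sqrt n\,\eta/2$. Since $|\Psi|\le F$, the average mean of $\Psi$ under $\Prob_{\theta,\nu}$ is at most $FH\sqrt n\,\eta$.

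The average loss at this step is therefore at least $(\kappa/K)\chi F(1-H\sqrt n\,\eta)$. There are at least $K\lfloor H/(T+K)\rfloor$ payout steps, and no step has negative loss. This proves part (b).\hfill$\square$

\section{Appendix D: Proof of Theorem~\ref{thm:cutoff}}

\paragraph{The Threshold}
Fix $c\ge0$. By Fact~\ref{fact}(v), the sequence $-\log\omega_T(e^{-cT/2})$ is finite, nonnegative and subadditive. By Fekete's lemma,
\[
\Phi(c)=\lim_{T\to\infty}-\frac1T\log\omega_T(e^{-cT/2})
\]
exists and equals the infimum over $T\ge1$. The function $\Phi$ is nondecreasing, and $\Phi(0)=0$. Define
\[
\Lambda=\sup\{c\ge0:\Phi(c)=0\}.
\]
For $c>\Lambda$, the first claim holds with $\beta=\Phi(c)$. For $c<\Lambda$, we know so far that $\omega_T(e^{-cT/2})=e^{-o(T)}$.

Since $f(\one)\le A^{T/2}\|f\|_2$, we have $\Lambda\le\log A$. Suppose that $\delta\ge1$. The function $\prod_ix_i$ equals $\E(-1)^{k_0}$ at sampling rate $1/2\le p$, so its sampling norm is at most $1$. Its $L_2$ norm is $A^{-T/2}$. Hence $\omega_T(e^{-cT/2})=1$ for $c\le\log A$, which proves the cutoff with $\Lambda=\log A$. The corresponding lock, run at rate $1/2$, needs to store only the parity of $k_0$.

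\paragraph{Amplification Below the Threshold}
Let $\delta<1$ and $c<\Lambda$. Choose $c_1\in(c,\Lambda)$ and then $p_0\in(0,p)$ with $c_1p_0/p>c$. These numbers stay fixed as $T\to\infty$.

\emph{Step 1: lowering the sampling rate.}
Let $T_0=\lfloor Tp_0/p\rfloor$, and let $f_0=\E\,g(k_1,k_0)$, with $|g|\le1$, be a symmetric maximizer for $\omega_{T_0}(e^{-c_1T_0/2})$. For $x\in\{0,1\}^T$, let $f(x)$ be the average of $f_0(x_V)$ over all sets $V$ of $T_0$ coordinates. Then $f$ is symmetric and
\begin{equation}\label{eq:start}
f(\one)=e^{-o(T)},\qquad\|f\|_2\le e^{-c_1T_0/2}.
\end{equation}
The value $f(x)$ is the mean of $g$ on a uniformly random subset whose size has law $\Bin(T_0,p)$. Put $p_1=pT_0/T\le p_0$, and let $\mathrm{kl}$ denote the binary relative entropy. The standard bounds on binomial probabilities give, for $0\le k\le T_0$,
\[
\Prob(\Bin(T_0,p)=k)\le e^{-T_0\,\mathrm{kl}(k/T_0,\,p)}\le e^{-T\,\mathrm{kl}(k/T,\,p_1)}\le(T+1)\,\Prob(\Bin(T,p_1)=k).
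\]
The middle inequality holds because $\mathrm{kl}$ is jointly convex and $\mathrm{kl}(0,0)=0$. Multiplying $g$ by the ratio of the two probabilities shows that $\|f\|_{(p_1)}\le T+1$. By Fact~\ref{fact}(ii), $\|f\|_{(p_0)}\le T+1$.

\emph{Step 2: removing the dependence on $k_1$.}
By Fact~\ref{fact}(iii), $f=\E\,g_0(k_1,k_0)$ at sampling rate $p_0$, with $|g_0|\le T+1$. Extend $g_0$ by zero to $\{0,\dots,T\}^2$ and expand it in its discrete Fourier series. With $\alpha_v=1-p_0+p_0v$, this gives
\[
f(x)=\sum_{v,u}b_{v,u}\,\alpha_v^{\,T-z(x)}\alpha_u^{\,z(x)},\qquad\sum_{v,u}|b_{v,u}|\le(T+1)^3,
\]
where $v$ and $u$ range over the $(T+1)$-th roots of unity. Let $\tau=(1-p)/(1-p_0)<1$ and
\[
f_1(x)=\tau^{z(x)}f(x)=\sum_{v,u}b_{v,u}\,\alpha_v^{\,T-z(x)}(\tau\alpha_u)^{z(x)}.
\]
The function $f_1$ also satisfies Eq.~\ref{eq:start}.

As $u$ runs over the unit circle, $\tau\alpha_u$ runs over the circle with centre $1-p$ and radius $\tau p_0<p$. This is a compact subset of $\mathbb D$. Also $\alpha_1=1$, and $\alpha_v\in\mathbb D$ for every other $v$ on the unit circle, because $|p-p_0+p_0v|<p$. By continuity and compactness, there are an open arc $\Gamma$ around $1$ and a number $\zeta\in(0,1)$, depending only on $p$ and $p_0$, such that for all $|u|=|v|=1$:
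\begin{itemize}
\item if $v\in\Gamma$, then $\tau\alpha_u/\alpha_v=1-p+p\,q_{v,u}$ with $|q_{v,u}|\le\zeta$;
\item if $v\notin\Gamma$, then both $\alpha_v/\zeta$ and $\tau\alpha_u/\zeta$ lie in $\mathbb D$.
\end{itemize}
From here on we sample at rate $p$, so that $k_0\sim\Bin(z(x),p)$. A term with $v\in\Gamma$ equals $b_{v,u}\,\alpha_v^T\,\E\,q_{v,u}^{k_0}$, and $|\alpha_v|\le1$. By Fact~\ref{fact}(iv), the real part of a term with $v\notin\Gamma$ has sampling norm at most $|b_{v,u}|\zeta^T$. Taking real parts and summing, we obtain real functions $G$ and $r$ with
\begin{equation}\label{eq:split}
f_1(x)=\E\,G(k_0)+r(x),\qquad|G(k)|\le(T+1)^3\zeta^k\quad(k\ge0),\qquad\|r\|_{(p)}\le(T+1)^3\zeta^T.
\end{equation}
In particular, $G(0)=f_1(\one)-r(\one)\ge e^{-o(T)}$.

\emph{Step 3: moving the maximum of $|G|$ to zero.}
Let $k^*$ maximize $|G(k)|$ over $k\ge0$. Then
\[
(T+1)^3\zeta^{k^*}\ge|G(k^*)|\ge e^{-o(T)},\qquad\text{so}\qquad k^*=o(T).
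\]
Consider the operator that removes the first coordinate,
\[
(\mathsf D\varphi)(x)=\frac{\varphi(0,x)-(1-p)\,\varphi(1,x)}p .
\]
Conditioning on whether that coordinate is sampled shows that $\mathsf D$ maps $\E\,G(k_0)$ to $\E\,G(k_0+1)$. By Fact~\ref{fact}(ii), $\mathsf D$ multiplies the sampling norm by at most $2/p$. It multiplies the $L_2$ norm by at most $2\sqrt A/p$, because each value of a bit has probability at least $1/A$. On $T-k^*$ coordinates, define
\[
f_2=\frac{\mathsf D^{k^*}f_1}{G(k^*)}=\E\,\frac{G(k^*+k_0)}{G(k^*)}+\frac{\mathsf D^{k^*}r}{G(k^*)} .
\]
The first term has sampling norm at most $1$ and equals $1$ at $\one$. By Eq.~\ref{eq:split}, the second has sampling norm at most some $\varepsilon_T=\zeta^Te^{o(T)}$. Moreover, for large $T$,
\[
\|f_2\|_2\le e^{o(T)}e^{-c_1T_0/2}\le e^{-cT/2}.
\]
After adding $k^*$ unused coordinates, $f_2/(1+\varepsilon_T)$ is feasible for $\omega_T(e^{-cT/2})$. Its value at $\one$ is at least $1-2\varepsilon_T$. This proves the second claim.

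\paragraph{Upper Bound in Eq.~\ref{eq:lambda}}
Let $Z_i=AX_i-1$, which has mean $0$ and variance $A-1$, and let $Z_I=\prod_{i\in I}Z_i$. Then $f(\one)=\E[f(X)\prod_i(1+Z_i)]$. Grouping the sets of size greater than $k$ by their $k+1$ smallest elements gives
\[
\prod_i(1+Z_i)=\sum_{|I|\le k}Z_I+\sum_{|I|=k+1}Z_I\prod_{i>\max I}(1+Z_i).
\]
By orthogonality, the first sum has second moment
\[
\sum_{j\le k}\binom Tj(A-1)^j\le\rho^k\Big(1+\frac{A-1}\rho\Big)^T\le\rho^ke^{\delta T/2}.
\]
Pairing $f$ with a term of the second sum gives $(1-1/A)^{k+1}$ times an average of values of $\Delta_If$. By the Cauchy--Schwarz inequality and Fact~\ref{fact}(i),
\[
\omega_T(\eta)\le\eta\,\rho^{k/2}e^{\delta T/4}+\binom T{k+1}\delta^{k+1}.
\]
With $k+1=\lceil3\delta T\rceil$, the last term is at most $(e/3)^{3\delta T}$. Hence $\Phi(c)>0$ whenever $c>3\delta\log\rho+\delta/2$. Since $\rho\ge2$, we get $\Lambda\le4\delta\log\rho$.

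\paragraph{Lower Bound in Eq.~\ref{eq:lambda}}
Sample $U$ at rate $\delta/4\le p$, let $k=\lfloor\delta T/8\rfloor$, and define
\[
f(x)=\sum_{|I|\ge k}\Prob(U=I)\prod_{i\in I}\frac{Ax_i-1}{A-1}.
\]
Each factor lies in $[-1,1]$, so $\|f\|_{(p)}\le1$. Also $f(\one)=\Prob(|U|\ge k)\to1$. By orthogonality,
\[
\|f\|_2^2=\sum_{|I|\ge k}\frac{\Prob(U=I)^2}{(A-1)^{|I|}}\le\max_{|I|\ge k}\frac{\Prob(U=I)}{(A-1)^{|I|}}\le\Big(\frac\delta{4(A-1)}\Big)^k\le\rho^{-k}.
\]
Hence $\Phi(c)=0$ for $c<(\delta/8)\log\rho$.

\paragraph{Strict Inequality for $\delta<1$}
Choose an integer $\ell\ge1$ with $\delta^\ell e(\ell+1)\le1/2$. Put $B=2^\ell e(\ell+1)$ and $m=\lfloor T/(2B)^2\rfloor$, with $T$ large enough that $m\ge1$. Note that $(\ell+2)m\le T$.

Let $q(u)$ be the Taylor polynomial of degree $m-1$ of $(1-u)^{-\ell m}$. Its coefficients are positive, and $q(1)=\binom{\ell m+m-1}{m-1}\le(e(\ell+1))^m$. Therefore
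\begin{equation}\label{eq:poly}
(1-u)^{\ell m}q(u)=1+\sum_{j=m}^{(\ell+1)m-1}b_ju^j,\qquad\sum_j|b_j|\le B^m .
\end{equation}
Let $f$ be a symmetric maximizer for $\omega_T(\eta)$, and let $f[j]$ be its value when $z(x)=j$. For $m\le j\le T-m$,
\[
\Prob(z(X)=j)\ge\binom TmA^{-T}\ge(2B)^{2m}A^{-T},\qquad\text{so}\qquad|f[j]|\le\eta A^{T/2}(2B)^{-m}.
\]
Apply the linear map $u^j\mapsto f[j]$ to Eq.~\ref{eq:poly}. Each $(1-u)^{\ell m}u^i$ becomes a value of $\Delta_If$ with $|I|=\ell m$. The left side is thus at most $\delta^{\ell m}q(1)\le2^{-m}$ in absolute value. It follows that
\[
\omega_T(\eta)=f[0]\le2^{-m}\big(1+\eta A^{T/2}\big).
\]
Since $m$ grows linearly in $T$, we have $\Phi(c)>0$ for some $c<\log A$.\hfill$\square$

\section{Appendix E: Proof of Theorem~\ref{thm:main}}

Fix $\xi\in(0,1)$, and put $T_-=\lfloor(1-\xi)L_n\rfloor$ and $T_+=\lceil(1+\xi)L_n\rceil$. By Eq.~\ref{eq:regime}, $\eta_n=n^{-1/2+o(1)}$.

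With $c=\Lambda/(1-\xi/2)$, we have $e^{-cT_-/2}\ge n^{-(1-\xi)/(2-\xi)}\ge\eta_n$ for large $n$. With $c=\Lambda/(1+\xi/2)$, we have $e^{-cT_+/2}\le n^{-(1+\xi)/(2+\xi)}$. By Thm.~\ref{thm:cutoff}, there is therefore $\beta>0$ such that, for large $n$,
\begin{equation}\label{eq:two}
\omega_{T_-}(\eta_n)\le n^{-\beta},\qquad\omega_{T_+}(n^{-1/2-\beta})\ge1-n^{-\beta}.
\end{equation}

Apply Thm.~\ref{thm:finite}(a) with $L=\min\{H,T_-\}$. Apply Thm.~\ref{thm:finite}(b) with $T=T_+$ and $\eta=n^{-1/2-\beta}$, which is allowed because $T_+^3+2K=O((\log n)^3)$. Since $Hn^{-\beta}\to0$ and $H\to\infty$,
\[
(1-o(1))\,\kappa\Big\lfloor\frac H{T_++K}\Big\rfloor\le\loss_n^*\le\kappa\Big(\Big\lceil\frac H{T_-}\Big\rceil-1\Big)+o(1),
\]
and the right side bounds the loss of the maximum-likelihood planner.

In case (a), take $\xi$ so small that $\lambda/(1+\xi)$ and $\lambda/(1-\xi)$ lie strictly between $\lfloor\lambda\rfloor$ and $\lfloor\lambda\rfloor+1$. Both sides then tend to $\kappa\lfloor\lambda\rfloor$.

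In case (b), divide by $\kappa H/L_n$. The two sides tend to $1/(1+\xi)$ and $1/(1-\xi)$, and $\xi$ is arbitrary. A diagonal choice of $\xi\to0$ gives the claim about the planner.\hfill$\square$

\section{Appendix F: Proof of Theorem~\ref{thm:curve}}

\paragraph{Below the Critical Horizon}
Lemmas~\ref{lem:bias} and~\ref{lem:variance} give $\mathcal W_n(L)\le\kappa H/L+2H\,\omega_L(\sqrt{A/n})$. By Eq.~\ref{eq:two} and monotonicity, the last term is at most $2Hn^{-\beta}=o(1)$.

For the reverse inequality, consider a model with one observation whose state is the position in the block and a bit, initially $0$. Let $K=\lceil\kappa\rceil$. Each of the first $K$ steps of a block pays $\kappa/K$ times the bit, after which the bit is cleared. In the other $L-K$ steps, one action pays $0$ and sets the bit to $1$ with probability $p$. The other actions pay $1/L^2$ and leave the bit unchanged. This model uses $2L$ states and has action variation $\delta$. The current bit affects at most $\kappa$ of future reward, so the model lies in $\mathcal M(\delta,\kappa)$.

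Give the planner the true model. It never tries to set the bit, because the payment would fall in the next block, and so it earns at most $H/L^2$. The policy that always tries earns at least
\[
\big(\lfloor H/L\rfloor-1\big)\,\kappa\,\big(1-(1-p)^{L-K}\big).
\]
The difference is $(1-o(1))\kappa H/L$, which proves part (a).

\paragraph{Above the Critical Horizon}
Let $T=\lceil(1+\xi/2)L_n\rceil$. By Eq.~\ref{eq:two} with $\xi/2$ in place of $\xi$, there is $\beta>0$ such that a symmetric maximizer $f$ for $\eta=n^{-1/2-\beta}$ has $f(\one)\ge1-n^{-\beta}$. Build the locks of Appendix C from $f$, with
\[
K=L-T\quad\text{if }L\le8T,\qquad K=T\quad\text{if }L>8T.
\]
For large $n$, we have $\xi T/4\le K\le7T$ and $K\ge4\kappa$, and there are enough states. At a payout step, one action \emph{bets} and pays $\mathbb I\{\sigma=+1\}$. The other actions pay $1-\kappa/K$. Each remaining payout step of the current cycle has optimal value in $[1-\kappa/K,1]$, so $M_0$ and all the models $M_{\theta,+1}$ lie in $\mathcal M(\delta,\kappa)$.

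Let the true model be $M_0$. Consider block $j$, with whatever policy has been fixed before it. By Eq.~\ref{eq:kl} with $m=1$, there is a word $\theta$ for which the divergence between the laws of one record in $M_0$ and $M_{\theta,+1}$ is at most $H^2\eta^2/2\le1/n$. The squared Hellinger distance is at most this divergence. Hence $\widehat M_j=M_{\theta,+1}$ has error $\epsilon_j\le n^{-1/2}$.

In this fitted model, betting after the word $\theta$ has expected reward
\[
\frac{1+\chi f(\one)}2\ge1-\frac{1/H+n^{-\beta}}2>1-\frac\kappa K
\]
for large $n$, because $K=O(\log n)=o(H)$. Cycles do not affect one another. In each cycle contained in the block, every optimal plan therefore plays a word that maximizes $f(x)$ and bets at all $K$ payout steps. In $M_0$, a bet earns $1/2$ in expectation instead of $1-\kappa/K\ge3/4$. Each such cycle thus loses at least $K/4$, and no step has negative loss.

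There are at least $H/(2L)$ blocks of full length. If $L\le8T$, each of them is exactly one cycle, and the loss is at least $HK/(8L)\ge\xi H/256$. If $L>8T$, each contains at least $L/(2T)-2\ge L/(4T)$ cycles, and the loss is at least $H/32$. This proves part (b).\hfill$\square$

\end{document}
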